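\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{notation}[equation]{Notation}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FinPS}{\mathbf{FinPS}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bloom}{\mathord{\textnormal{\textexclamdown}}}
\newcommand{\shriek}{\mathord{!}}
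\newcommand{\st}[1]{\overset{#1}{\rightsquigarrow}}

\title{Conditional information loss without convex linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fullwood and Parzygnat characterized conditional information loss, up to scale, as the non-negative function on stochastic maps between finite probability spaces that is semi-functorial, convex linear, continuous, and zero on maps out of a point. We show that convex linearity can be deleted from this list. At the same time, continuity can be weakened to boundedness on a positive-measure set of two-point spaces, and semi-functoriality to additivity on certain \emph{elementary} pairs of maps together with one numerical inequality. If that inequality is dropped too, the solutions are exactly the mixtures of R\'enyi information losses of orders in $[-\infty,\infty]$. We also show that, among real-valued functions, semi-functoriality and the data processing inequality alone characterize the non-negative multiples of conditional information loss, and we determine all semi-functors with values in an abelian group.
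\end{abstract}

\tableofcontents

\section{Introduction}

A measure-preserving stochastic map $(X,p)\st{f}(Y,q)$ between finite probability spaces determines a joint distribution $\vartheta(f)$ on $X\times Y$. Its \define{conditional information loss} is
\[
K(f):=H\big(\vartheta(f)\big)-H(q),
\]
where $H$ is Shannon entropy. Building on the theorem of Baez, Fritz, and Leinster for deterministic maps~\cite{BFL}, Fullwood and Parzygnat~\cite{FP} proved that the non-negative multiples of $K$ are the only functions $F$ with the following properties.
\begin{enumerate}
\itemsep0pt
\setcounter{enumi}{-1}
\item \underline{Positivity}: $F(f)\ge0$.
\item \underline{Semi-functoriality}: $F(g\circ f)=F(f)+F(g)$ if $(f,g)$ is a.e.\ coalescable. Thus losses add when the input and the output of a two-stage process determine the state in between.
\item \underline{Convex linearity}: $F\big(\bigoplus_i\lambda_if^i\big)=\sum_i\lambda_iF(f^i)$. Thus a randomly selected process loses the expected amount.
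\item \underline{Continuity}: $F$ depends continuously on $p$ and $f$.
\item \underline{Blooming}: $F$ vanishes on maps out of the one-point space, which has nothing to lose.
\end{enumerate}

For deterministic maps, convex linearity is the axiom that selects Shannon entropy, since differences of R\'enyi entropies of any positive order are also non-negative, functorial, and continuous. It is also the only axiom above that prescribes a rule for averaging. Is such a rule still needed once stochastic maps are admitted?

It is not. A short argument shows that conditions 0, 1, and 4 imply condition 2 (Theorem~\ref{thm:auto}). Most of this paper is devoted to a stronger statement, in which two of the remaining axioms are relaxed as well. Call an a.e.\ coalescable pair \define{elementary} if one of its three spaces is the one-point space, or if it is the canonical factorization of a map through its joint distribution. Consider the following conditions.
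\begin{itemize}
\itemsep0pt
\item[1 (a).] \underline{Weak semi-functoriality}: $F(g\circ f)=F(f)+F(g)$ for elementary pairs.
\item[1 (b).] \underline{Test inequality}: $F(g_0\circ f_0)\le F(f_0)+F(g_0)$ for one explicit a.e.\ coalescable pair, whose spaces have nine, two, and three points (Definition~\ref{def:test}).
\item[$3^\star$.] \underline{Tameness}: the values of $F$ on the two maps between $(t,1-t)$ and the one-point space are bounded as $t$ ranges over some set of positive measure.
\end{itemize}
Our main result is that conditions 0, 1~(a), 1~(b), $3^\star$, and 4 characterize the non-negative multiples of $K$ (Theorem~\ref{thm:main}). The two characterizations of conditional entropy in~\cite{FP} improve in the same way (Theorem~\ref{thm:nobloom}).

One inequality suffices because the other four conditions can be solved completely. We prove that the functions satisfying 0, 1~(a), $3^\star$, and 4 are exactly
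\[
F(f)=\int_{[-\infty,\infty]}\Big(H_\alpha\big(\vartheta(f)\big)-H_\alpha(q)\Big)\,d\mu(\alpha),
\]
where $H_\alpha$ is R\'enyi entropy and $\mu$ is a uniquely determined finite positive measure (Theorem~\ref{thm:mixture}). The test pair is chosen so that every order except $\alpha=1$ violates 1~(b).

The closest earlier representation of this kind states that every additive entropy that is monotone under majorization is a mixture of R\'enyi entropies of orders in $[0,\infty]$. It follows from work of Mu, Pomatto, Strack, and Tamuz~\cite{MPST1} and of Gour and Tomamichel~\cite{GT}; see \cite[Proposition~II.4]{RHT}. That result does not apply here. Our axioms give monotonicity only under measure-preserving \emph{functions}, and negative orders do occur. Moreover, the existence of such a function is an arithmetic question, since every weight of the target must be an exact sum of weights of the source. We overcome this by proving that if $H_\alpha(p)>H_\alpha(q)$ for all $\alpha\in[-\infty,\infty]$, then for large $n$ one can produce $n$ samples of $q$ \emph{exactly} from $n$ samples of $p$ and $O(\log n)$ suitably chosen coins with biases in $[1/2,3/4]$ (Theorem~\ref{thm:simulation}). Approximate simulation, where negative orders also appear, was studied by Yu and Tan~\cite{YT}.

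If semi-functoriality is kept in full, then all four other axioms can be exchanged for the following one.
\begin{itemize}
\item[5.] \underline{Data processing}: $F(g\circ f)\ge F(f)$ for all composable pairs. Thus later processing never restores what has been lost.
\end{itemize}
A real-valued function satisfies conditions 1 and 5 if and only if it is a non-negative multiple of $K$ (Theorem~\ref{thm:two}). For comparison, Rubboli, Haapasalo, and Tomamichel~\cite{RHT} combine data processing with invariance axioms and additivity under products, and obtain a large family of conditional entropies. Finally, Appendix~\ref{app:groups} describes all solutions of condition 1 alone, with values in any abelian group.

\section{Stochastic maps and coalescable pairs}

This section fixes notation, most of which is taken from~\cite{FP}. All distributions are on finite sets, and logarithms are to base $2$.

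\begin{definition}
The objects of $\FinPS$ are the finite probability spaces $(X,p)$, often denoted by $p$ alone. A morphism $(X,p)\st{f}(Y,q)$ is a family of distributions $f_x=(f_{yx})_{y\in Y}$, indexed by $x\in X$, such that $q_y=\sum_xf_{yx}p_x$. Composition is matrix multiplication. The morphism is \define{deterministic} if every $f_x$ is a point mass, in which case it is a measure-preserving function. Its \define{joint distribution} is $\vartheta(f)_{(x,y)}:=f_{yx}p_x$, and its \define{conditional entropy} is $H(f|p):=H(\vartheta(f))-H(p)$. A \define{Bayesian inverse} of $f$ is a morphism $(Y,q)\st{\overline f}(X,p)$ with $\overline f_{xy}q_y=f_{yx}p_x$. One always exists.
\end{definition}

\begin{notation}
We fix a one-point space $\bullet$, and write $\shriek_p:p\to\bullet$ and $\bloom_p:\bullet\rightsquigarrow p$ for the unique morphisms. The uniform distribution on $n$ points is $u_n$. Products of distributions and of morphisms are denoted by $\otimes$. Given a distribution $q$ and distributions $a^y$, the convex sum $\bigoplus_yq_ya^y$ is the distribution on the disjoint union with weights $q_ya^y_i$. The convex sum $\bigoplus_yq_yf^y$ of morphisms acts as $f^y$ on the summand indexed by $y$.

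We write $p\succeq q$ if there is a measure-preserving function from $p$ to $q$, and $p\cong q$ if $p$ and $q$ have the same non-zero weights, counted with multiplicity. In the latter case $p\succeq q\succeq p$, since points of weight zero may be sent anywhere.
\end{notation}

\begin{definition}
A pair $(X,p)\st{f}(Y,q)\st{g}(Z,r)$ determines the distribution
\[
\omega(f,g)_{(x,y,z)}:=g_{zy}f_{yx}p_x.
\]
The pair is \define{a.e.\ coalescable} if for each $(x,z)$ there is at most one $y$ with $\omega(f,g)_{(x,y,z)}\ne0$ (cf.\ \cite[Proposition~5.4]{FP}). In this case $\vartheta(g\circ f)\cong\omega(f,g)$.
\end{definition}

\begin{example}
If $f$ is deterministic, then $(f,g)$ is a.e.\ coalescable. Next, every morphism $(X,p)\st{f}(Y,q)$ has a \define{bloom-shriek factorization}
\[
(X,p)\st{\bloom_f}\big(X\times Y,\vartheta(f)\big)\xrightarrow{\pi_Y}(Y,q),
\]
where $\bloom_f$ sends $x$ to $(x,y)$ with probability $f_{yx}$. This pair is a.e.\ coalescable as well.
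\end{example}

\begin{definition}
Let $C$ be a function from finite probability spaces to an abelian group. It is \define{invariant} if $p\cong q$ implies $C(p)=C(q)$, and \define{additive} if $C(p\otimes q)=C(p)+C(q)$. A real-valued $C$ is \define{monotone} if $p\succeq q$ implies $C(p)\ge C(q)$; monotone functions are invariant. If $C$ takes values in a real vector space, it satisfies the \define{chain rule} if
\[
C\Big(\bigoplus_yq_ya^y\Big)=C(q)+\sum_yq_yC(a^y)
\]
for all convex sums.
\end{definition}

\section{The Fullwood--Parzygnat characterization}

We now state the theorem to be improved. For an abelian group $G$, a \emph{function} $F:\FinPS\to\B G$ is any assignment of elements of $G$ to the morphisms of $\FinPS$. We write $\B\R_{\ge0}$ for the target when the values are non-negative reals.

\begin{definition}
The \define{defect} of $F:\FinPS\to\B G$ on a composable pair is
\[
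D_F(f,g):=F(g\circ f)-F(f)-F(g).
\]
The function $F$ is \define{semi-functorial} if its defect vanishes on all a.e.\ coalescable pairs. A real-valued $F$ is \define{convex linear} if $F(\bigoplus_yq_yf^y)=\sum_yq_yF(f^y)$ for all convex sums. It is \define{continuous} (respectively, \define{measurable}) if, for all fixed $X$ and $Y$, it is a continuous (respectively, Borel) function of $(p,f)$.
\end{definition}

\begin{theorem}[Fullwood--Parzygnat {\cite[Theorem~8.1]{FP}}]\label{thm:FP}
A function $F:\FinPS\to\B\R_{\ge0}$ equals $cK$ for some $c\ge0$ if and only if it is semi-functorial, convex linear, and continuous, and $F(\bloom_p)=0$ for all $p$.
\end{theorem}

We will replace continuity by the following consequence of it.

\begin{definition}
A function $F:\FinPS\to\B\R_{\ge0}$ is \define{tame} if $t\mapsto F(\shriek_{(t,1-t)})+F(\bloom_{(t,1-t)})$ is bounded on some measurable subset of $(0,1)$ of positive Lebesgue measure.
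\end{definition}

\section{Elementary pairs and weak semi-functoriality}

In this section we reduce functions of morphisms to functions of objects. Only a small class of a.e.\ coalescable pairs is needed for this.

\begin{definition}
An a.e.\ coalescable pair is \define{elementary} if one of its three spaces is $\bullet$, or if it is a bloom-shriek factorization. A function $F:\FinPS\to\B G$ is \define{weakly semi-functorial} if its defect vanishes on all elementary pairs.
\end{definition}

\begin{notation}\label{not:ABC}
Given $F:\FinPS\to\B G$, we set
\[
A_F(p):=F(\shriek_p),\qquad B_F(p):=F(\bloom_p),\qquad C_F:=A_F+B_F,
\]
and we omit the subscripts in proofs. Given an invariant function $C$, we set
\[
K_C(f):=C\big(\vartheta(f)\big)-C(q)\qquad\text{for }(X,p)\st{f}(Y,q).
\]
\end{notation}

\begin{lemma}\label{lem:KC}
Let $C$ be invariant.
\begin{enumerate}[i)]
\itemsep0pt
\item For every a.e.\ coalescable pair $(X,p)\st{f}(Y,q)\st{g}(Z,r)$,
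\begin{equation}\label{eq:defect}
D_{K_C}(f,g)=C\big(\omega(f,g)\big)+C(q)-C\big(\vartheta(f)\big)-C\big(\vartheta(g)\big).
\end{equation}
\item If $C$ is additive, then $K_C$ is weakly semi-functorial.
\item If $C$ satisfies the chain rule, then $K_C$ is semi-functorial. If in addition $C$ is real-valued, then $K_C$ is convex linear.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=\omega(f,g)$. Item i) follows from $\vartheta(g\circ f)\cong\omega$.

For item ii), note that $C(\bullet)=0$. If $X=\bullet$, then $\omega\cong\vartheta(g)$ and $\vartheta(f)\cong q$. If $Y=\bullet$, then $\omega\cong p\otimes r$, $\vartheta(f)\cong p$, and $\vartheta(g)\cong r$. In the remaining elementary pairs $g$ is deterministic, so $\omega\cong\vartheta(f)$ and $\vartheta(g)\cong q$. In each case \eqref{eq:defect} vanishes.

For item iii), the chain rule shows that $C(\omega)-C(\vartheta(f))$ and $C(\vartheta(g))-C(q)$ both equal $\sum_yq_yC(g_y)$. Convex linearity follows by applying the chain rule to the target of $\bigoplus_i\lambda_if^i$ and to $\vartheta(\bigoplus_i\lambda_if^i)\cong\bigoplus_i\lambda_i\vartheta(f^i)$, and subtracting.
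\end{proof}

\begin{proposition}\label{prop:normal}
Let $F:\FinPS\to\B G$ be weakly semi-functorial.
\begin{enumerate}[i)]
\itemsep0pt
\item $A_F(\bullet)=B_F(\bullet)=0$, and $C_F$ is invariant.
\item For every morphism $(X,p)\st{f}(Y,q)$,
\begin{equation}\label{eq:normal}
F(f)=C_F\big(\vartheta(f)\big)-A_F(q)-B_F(p)=K_{C_F}(f)+B_F(q)-B_F(p).
\end{equation}
In particular, $F$ and $K_{C_F}$ have the same defect on every pair.
\item $C_F$ is additive.
\item If $F$ takes values in $\R_{\ge0}$, then $A_F$, $B_F$, and $C_F$ are monotone.
\end{enumerate}
\end{proposition}

\begin{proof}
i) The pair $(\id_\bullet,\id_\bullet)$ is elementary, so $F(\id_\bullet)=0$. If $p\cong q$, choose a measure-preserving function $e:p\to q$ that restricts to a bijection of supports. The pairs $(e,\shriek_q)$ and $(\bloom_p,e)$ are elementary, so $A(p)=F(e)+A(q)$ and $B(q)=B(p)+F(e)$. Hence $C(p)=C(q)$.

ii) The elementary pairs $(\bloom_f,\pi_Y)$, $(\bloom_p,\bloom_f)$, and $(\pi_Y,\shriek_q)$ give
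\[
F(f)=F(\bloom_f)+F(\pi_Y),\quad F(\bloom_f)=B(\vartheta(f))-B(p),\quad F(\pi_Y)=A(\vartheta(f))-A(q).
\]

iii) The pair $(\shriek_p,\bloom_q)$ is elementary, and its composite has joint distribution $p\otimes q$. Thus \eqref{eq:normal} gives $A(p)+B(q)=C(p\otimes q)-A(q)-B(p)$.

iv) Let $h:(X,p)\to(Y,q)$ be deterministic, with Bayesian inverse $\overline h$. The pair $(h,\shriek_q)$ is elementary. So is $(\bloom_q,\overline h)$, because $\overline h_{xy}q_y\neq0$ forces $y=h(x)$. Therefore $A(p)-A(q)=F(h)\ge0$ and $B(p)-B(q)=F(\overline h)\ge0$.
\end{proof}

\section{Semi-functoriality and the chain rule}

A deterministic map followed by a stochastic one is always a.e.\ coalescable, but usually not elementary. We now show that such pairs already contain the rule for averaging.

\begin{theorem}[Automatic convex linearity]\label{thm:auto}
If $F:\FinPS\to\B\R_{\ge0}$ is semi-functorial, then $C_F$ satisfies the chain rule. If also $F(\bloom_p)=0$ for all $p$, then $F$ is convex linear.
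\end{theorem}

The proof rests on a lemma that needs no positivity. Its first step produces what is classically called the branching property (see~\cite{Ng}).

\begin{lemma}\label{lem:psi}
Let $F:\FinPS\to\B G$ be semi-functorial and let $C=C_F$. For a distribution $a$ and $t\in[0,1]$, set
\[
\Psi_a(t):=C\big(ta\oplus(1-t){\bullet}\big)-C(t,1-t).
\]
Then $\Psi_a(1)=C(a)$, and the following identities hold.
\begin{enumerate}[i)]
\itemsep0pt
\item $\Psi_{\bigoplus_ib_ia^i}(t)=\Psi_b(t)+\sum_i\Psi_{a^i}(tb_i)$.
\item $\Psi_a(s+t)=\Psi_a(s)+\Psi_a(t)$ whenever $s,t\ge0$ and $s+t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
The value at $1$ follows from item i) of Proposition~\ref{prop:normal}. Given a distribution $q$ and two families of distributions $a^y$ and $b^y$, let $f=\bigoplus_yq_y\shriek_{a^y}$ and $g=\bigoplus_yq_y\bloom_{b^y}$. Since $f$ is deterministic, $D_F(f,g)=0$. By \eqref{eq:defect} and \eqref{eq:normal}, this reads
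\begin{equation}\label{eq:modular}
C\Big(\bigoplus_yq_y(a^y\otimes b^y)\Big)+C(q)=C\Big(\bigoplus_yq_ya^y\Big)+C\Big(\bigoplus_yq_yb^y\Big).
\end{equation}
Take $q=(t,1-t)$ and the families $(a,\bullet)$ and $(\bullet,b)$. Then \eqref{eq:modular} becomes
\[
C\big(ta\oplus(1-t)b\big)-C\big(t{\bullet}\oplus(1-t)b\big)=\Psi_a(t).
\]
Since $C$ is invariant, this means that splitting a point of weight $t$ in the proportions $a$ changes $C$ by $\Psi_a(t)$, whatever the other weights are. Starting from $(t,1-t)$, split the first point according to $b$, and then split the resulting points one at a time according to the $a^i$. This proves item i).

Now take $q=(t,1-t)$ and the families $(a,\bullet)$ and $(b,\bullet)$. Then \eqref{eq:modular} becomes $\Psi_{a\otimes b}(t)=\Psi_a(t)+\Psi_b(t)$. On the other hand, item i) with every $a^i=a$ gives $\Psi_{a\otimes b}(t)=\Psi_b(t)+\sum_i\Psi_a(tb_i)$. Hence $\Psi_a(t)=\sum_i\Psi_a(tb_i)$. For two-point distributions $b$, this is item ii).
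\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auto}]
Since $C$ is monotone, $\Psi_a\ge0$. By item ii) of Lemma~\ref{lem:psi}, $\Psi_a$ is then a non-decreasing solution of Cauchy's equation on $[0,1]$, so $\Psi_a(t)=tC(a)$. Item i) at $t=1$ is now the chain rule. If $B=0$, then $F=K_C$ by \eqref{eq:normal}, and this is convex linear by Lemma~\ref{lem:KC}.
\end{proof}

This already removes convex linearity from Theorem~\ref{thm:FP}. Under weak semi-functoriality, however, \eqref{eq:modular} is not available. The next two sections supply a different method.

\section{Exact simulation with few coins}

We give a condition under which many samples of one distribution can be converted exactly into samples of another, using a small amount of extra randomness.

\begin{definition}
For real $\alpha\ne1$, the \define{R\'enyi entropy} of order $\alpha$ is
\[
H_\alpha(p):=\frac1{1-\alpha}\log\sum_{x:\,p_x>0}p_x^\alpha.
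\]
It extends continuously to $\alpha\in[-\infty,\infty]$, with $H_1=H$, $H_\infty(p)=-\log\max_xp_x$, and $H_{-\infty}(p)=-\log\min\{p_x:p_x>0\}$. A \define{coin} is a distribution $(t,1-t)$ with $1/2\le t\le3/4$.
\end{definition}

\begin{theorem}[Exact simulation]\label{thm:simulation}
Assume $H_\alpha(p)>H_\alpha(q)$ for all $\alpha\in[-\infty,\infty]$. Then for every sufficiently large $n$ there is a product $R_n$ of $O(\log n)$ coins such that
\[
p^{\otimes n}\otimes R_n\succeq q^{\otimes n}.
\]
The coins may depend on $n$, but the implied constant depends only on $p$ and $q$.
\end{theorem}

We need two lemmas. The first is a known consequence of Cram\'er's theorem. The second shows that logarithmically many coins realize a very large set of probabilities at once.

\begin{lemma}[Aubrun--Nechita {\cite[Proposition~2.5]{AN}}]\label{lem:AN}
Let $U$ and $V$ be real random variables with finitely many values. Assume $\E U>\E V$, $\max U>\max V$, $\min U>\min V$, and $s^{-1}\log\E2^{sU}>s^{-1}\log\E2^{sV}$ for all real $s\ne0$. Then for all large $n$, the sum of $n$ independent copies of $U$ stochastically dominates the sum of $n$ independent copies of $V$.
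\end{lemma}

\begin{lemma}\label{lem:coins}
Fix $x=(x_1,\dots,x_d)\in\R^d$ and $0<\eta<1/2$. For an integer $N\ge2$, let $\Theta_N$ be the set of numbers in $[\eta,1-\eta]$ of the form $P(x)$, where $P\in\Z[T_1,\dots,T_d]$ has degree at most $N$ and the absolute values of its coefficients sum to at most $2^N$. Then there is a single product of $O(\log N)$ coins in which every $\theta\in\Theta_N$ is the probability of some event. The implied constant depends only on $x$ and $\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Set $\rho:=2+\max_i|x_i|$. Let $L$ be the least positive integer for which $\delta:=2^{1-L}$ satisfies $2^{N+1}N\rho^N\delta\le\eta/2$, and let $M$ be the least power of $2$ with $\eta M\ge LN(N+1)^d$. Then $L=O(N)$ and $\log M=O(\log N)$. Write
\[
x_i=r_i+\delta\xi_i,\qquad r_i\in2^{-L}\Z,\quad0\le\xi_i<1/2\qquad(1\le i\le d),
\]
and set $\xi_0:=1/2$. Note that $|r_i|+\delta\le\rho$.

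Take the following independent random variables: signs $\sigma_{ij}\in\{\pm1\}$ of mean $\xi_i^{2^j}$, for $0\le i\le d$ and $0\le j\le\log(LN)$; one sign of mean $0$; and a uniform index in $\{1,\dots,M\}$, made from $\log M$ fair coins. All the means lie in $[0,1/2]$, so this is a product of $O(\log N)$ coins. Let $\mathcal M$ consist of $0$ and the numbers
\[
\pm\,\xi_0^{e_0}\xi_1^{e_1}\cdots\xi_d^{e_d},\qquad e_0,\dots,e_d\in\{0,1,\dots,LN\}.
\]
The mean of a product of independent signs is the product of their means. Expanding the exponents in binary, we see that every element of $\mathcal M$ is the mean of a $\{\pm1\}$-valued function of our signs. We may use the uniform index to choose among $M$ such functions. It therefore suffices to show that, for each $\theta\in\Theta_N$, the number $2\theta-1$ is the average of $M$ elements of $\mathcal M$, with repetitions allowed. Indeed, a sign of mean $2\theta-1$ equals $1$ with probability $\theta$.

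Let $\theta=P(x)$, and expand $2P(r+\delta T)-1=\sum_ec_eT^e$ over multi-indices $e=(e_1,\dots,e_d)$. There are at most $(N+1)^d$ terms, each $c_e$ lies in $2^{-LN}\Z$, and
\begin{equation}\label{eq:expansion}
2\theta-1=\sum_ec_e\,\xi_1^{e_1}\cdots\xi_d^{e_d}.
\end{equation}
If $k_1+\dots+k_d\le N$, the absolute values of the non-constant coefficients of $\prod_i(r_i+\delta T_i)^{k_i}$ sum to
\[
\prod_i(|r_i|+\delta)^{k_i}-\prod_i|r_i|^{k_i}\le N\rho^N\delta.
\]
Hence $\sum_{e\ne0}|c_e|\le\eta/2$. Since $|2\theta-1|\le1-2\eta$, equation~\eqref{eq:expansion} gives $|c_0|\le1-3\eta/2$. Thus $\sum_e|c_e|\le1-\eta$.

Write the integer part of $M|c_e|$ as a sum of ones, and its fractional part in binary. This expresses $M|c_e|$ as a sum of at most $M|c_e|+LN$ numbers $\xi_0^k$ with $0\le k\le LN$. By \eqref{eq:expansion}, $M(2\theta-1)$ is then a sum of at most
\[
M(1-\eta)+LN(N+1)^d\le M
\]
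elements of $\mathcal M$. Adding zeros brings the number of terms to exactly $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
We may assume that $p$ and $q$ have full support on $X$ and $Y$. Partition $[0,1)$ into intervals, closed on the left and open on the right, whose lengths are the weights of $p^{\otimes n}$ in non-increasing order. Call these intervals \emph{cells}. Do the same for $q^{\otimes n}$, and call the resulting intervals \emph{bins}. This is the arrangement behind the usual inverse-transform method of approximate simulation (see \cite[Section~I-E]{YT}). We will correct the error at each boundary exactly.

\smallskip\noindent\underline{Cells are small.}
By compactness, there is $\varepsilon>0$ with $H_\alpha(p)>H_\alpha(q)+\varepsilon$ for all $\alpha$. Let $U=-\log p_x$ with $x$ drawn from $p$, and let $V=\varepsilon-\log q_y$ with $y$ drawn from $q$. We have $s^{-1}\log\E2^{sU}=H_{1-s}(p)$, and the mean, maximum, and minimum of $U$ are $H_1(p)$, $H_{-\infty}(p)$, and $H_\infty(p)$. The same formulas hold for $V-\varepsilon$ and $q$, so Lemma~\ref{lem:AN} applies.

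The right-continuous quantile functions of the two sums take the values $-\log|I|$ and $n\varepsilon-\log|J|$ at $t$, where $I$ is the cell and $J$ the bin containing $t$. Stochastic domination orders the quantile functions. Hence, for large $n$, every cell $I$ that meets a bin $J$ satisfies $|I|\le2^{-n\varepsilon}|J|\le|J|/5$. In particular, each bin meets at least five cells, and each cell meets at most two bins.

\smallskip\noindent\underline{Adjacent cells are comparable.}
Let $\kappa:=\min_xp_x/\max_xp_x$. In a word of $X^n$ that does not have minimal weight, some letter can be replaced by a less likely one. This strictly lowers the weight, multiplying it by a factor of at least $\kappa$. Therefore the ratio of the lengths of adjacent cells lies in $[\kappa,1/\kappa]$.

\smallskip\noindent\underline{Distributing the cells.}
Call a cell \emph{cut} if it meets two bins. For a cut cell $I$, label these bins $J$ and $J'$ so that $|I\cap J|\le|I|/2$, and let $I'$ be the cell adjacent to $I$ on the side of $J$. Since every bin meets at least five cells, $I'$ is contained in $J$, and different cut cells give different cells $I'$. Set
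\[
\theta_I:=\frac{|I\cap J|}{|I|}+\frac\kappa4\in\Big[\frac\kappa4,\frac34\Big],\qquad
\theta'_I:=\frac\kappa4\cdot\frac{|I|}{|I'|}\in\Big[\frac{\kappa^2}4,\frac14\Big].
\]
Send the fraction $\theta_I$ of $I$ to $J$ and the rest to $J'$. Send the fraction $\theta'_I$ of $I'$ to $J'$ and the rest to $J$. Do this for all cut cells, and send every remaining cell to the bin that contains it. Compared with the assignment by intersections, each cut cell causes a mass $\kappa|I|/4$ to move from $J'$ to $J$ and an equal mass to move back. Thus every bin receives exactly its length.

\smallskip\noindent\underline{Realizing the fractions.}
The length $|I\cap J|$ is the distance between an endpoint of a cell and an endpoint of a bin. These endpoints are sums of at most $|X|^n$ and $|Y|^n$ monomials of degree $n$ in the $p_x$ and the $q_y$, respectively. Hence $\theta_I$ and $\theta'_I$ are values of integer polynomials at the fixed numbers
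\[
p_x,\quad1/p_x\quad(x\in X),\qquad q_y\quad(y\in Y),\qquad\kappa/4.
\]
The degrees are at most $2n+1$, and the absolute values of the coefficients sum to at most $|X|^n+|Y|^n+1$. Lemma~\ref{lem:coins}, with $\eta=\kappa^2/4$ and $N=O(n)$, provides one product $R_n$ of $O(\log n)$ coins with events of all the probabilities $\theta_I$ and $\theta'_I$. Using these events to divide the cells defines a measure-preserving function from $p^{\otimes n}\otimes R_n$ to $q^{\otimes n}$.
\end{proof}

\begin{remark}
Fair coins would not suffice, in any number. The distributions $p=u_4$ and $q=(1/3,2/3)$ satisfy the hypothesis of Theorem~\ref{thm:simulation}, but $3^{-n}$ is not a dyadic rational.
\end{remark}

\section{Additive monotone functions and R\'enyi entropies}

We can now determine the functions $C_F$ that arise from tame, non-negative, weakly semi-functorial $F$.

\begin{theorem}\label{thm:renyi}
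Let $C$ be a real-valued function on finite probability spaces with the following properties.
\begin{enumerate}
\itemsep0pt
\item $C$ is additive.
\item $C$ is monotone.
\item $t\mapsto C(t,1-t)$ is bounded on a measurable subset of $(0,1)$ of positive measure.
\end{enumerate}
Then there is a unique finite positive Borel measure $\mu$ on $[-\infty,\infty]$ such that $C=\int H_\alpha\,d\mu(\alpha)$. Conversely, every such integral has properties 1--3.
\end{theorem}

The passage from a comparison of large tensor powers to an integral formula follows Mu, Pomatto, Strack, and Tamuz~\cite{MPST1}, and the uniqueness statement is close to the one for monotone additive statistics in~\cite{MPST2}. We begin by bounding the cost of a coin.

\begin{lemma}\label{lem:compare}
Let $C$ have properties 1--3. Then $C$ is bounded on the set of coins. Consequently, $C(p)\ge C(q)$ whenever $H_\alpha(p)>H_\alpha(q)$ for all $\alpha\in[-\infty,\infty]$.
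\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\gamma(t):=C(t,1-t)$. Then $\gamma\ge C(\bullet)=0$ and $\gamma(t)=\gamma(1-t)$. Also $\gamma(st)\le\gamma(s)+\gamma(t)$, because $(s,1-s)\otimes(t,1-t)\succeq(st,1-st)$.

Suppose $\gamma$ is bounded on $E$, where $E$ has positive measure. By Steinhaus's theorem, $\log E+\log E$ contains an interval, so $\gamma$ is bounded on some $[a,b]$ with $0<a<b<1$. It is then bounded on each $[a^k,b^k]$. Consecutive intervals of this form overlap for large $k$, so there is $\delta>0$ such that $\gamma$ is bounded on compact subsets of $(0,\delta)$. By symmetry, the same holds on $(1-\delta,1)$. For large $k$, the $k$th roots of the elements of $[1/2,3/4]$ form a compact subset of $(1-\delta,1)$. Thus $\gamma$ is bounded on $[1/2,3/4]$.

For $p$ and $q$ as in the statement, Theorem~\ref{thm:simulation} now gives $nC(p)+O(\log n)\ge nC(q)$. Divide by $n$ and let $n\to\infty$.
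\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
\underline{Existence.} Let $h_p$ be the continuous function $\alpha\mapsto H_\alpha(p)$ on $[-\infty,\infty]$, so that $h_{u_2}=1$. We claim that, for finite real linear combinations,
\begin{equation}\label{eq:positive}
\sum_k\lambda_kh_{p^k}\ge0\quad\Longrightarrow\quad\sum_k\lambda_kC(p^k)\ge0.
\end{equation}
Suppose first that the $\lambda_k$ are integers and the function on the left is strictly positive. By additivity it equals $h_p-h_q$, where $p$ and $q$ are the products of the $(p^k)^{\otimes|\lambda_k|}$ over positive and negative $\lambda_k$, respectively. The sum on the right is $C(p)-C(q)$, so Lemma~\ref{lem:compare} applies. Rational coefficients are handled by scaling. In general, add $\varepsilon h_{u_2}$, approximate the coefficients by rationals, and let $\varepsilon\to0$.

By \eqref{eq:positive}, the assignment $h_p\mapsto C(p)$ extends to a well-defined positive linear functional on the span of the $h_p$. This span contains the constants, so the functional has a positive extension to all continuous functions on $[-\infty,\infty]$ by the Hahn--Banach theorem. The Riesz representation theorem gives $\mu$.

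\smallskip\noindent\underline{Uniqueness.} Let $\nu$ be the difference of two representing measures, written in the variable $s=1-\alpha$. Evaluating at $u_2$ shows that $\nu$ has total mass zero. Given a rational $\lambda\in(0,1)$ and an integer $\ell$, choose positive integers $j,k$ with $j(1-\lambda)=2^\ell k\lambda$. Then
\[
H_{1-s}\big(\lambda u_j\oplus(1-\lambda)u_k\big)=\log\frac k{1-\lambda}+\psi_{\lambda,\ell}(s),\qquad
\psi_{\lambda,\ell}(s):=\frac1s\log\big(1-\lambda+\lambda2^{s\ell}\big),
\]
with $\psi_{\lambda,\ell}$ extended continuously to $0$ and $\pm\infty$. Hence $\int\psi_{\lambda,\ell}\,d\nu=0$.

For $\ell>0$ we have $0\le\psi_{\lambda,\ell}\le\ell$, and $\psi_{\lambda,\ell}(s)\le\lambda\ell$ for $s\le0$ by Jensen's inequality. As $\lambda\to0$, the function $\psi_{\lambda,1}$ tends to the indicator of $\{+\infty\}$, so $\nu(\{+\infty\})=0$ by dominated convergence. Next, fix a rational $a>0$, put $\lambda=2^{-a\ell}$, and let $\ell\to\infty$ through multiples of the denominator of $a$. Then $\psi_{\lambda,\ell}(s)/\ell$ tends to $(s-a)/s$ for $a<s<\infty$, and to $0$ for $s\le a$. Therefore
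\[
\int_{(a,\infty)}(s-a)\,\frac{d\nu(s)}s=0.
\]
By continuity this holds for all $a>0$. Differentiating twice in $a$, in the sense of distributions, shows that $\nu$ vanishes on $(0,\infty)$. Since $\psi_{\lambda,-\ell}(s)=-\psi_{\lambda,\ell}(-s)$, the same argument shows that $\nu$ vanishes on $[-\infty,0)$. Its total mass is zero, so $\nu=0$.

\smallskip\noindent\underline{Converse.} Every $H_\alpha$ is additive and is at most $2$ on coins. For $s,t>0$, we have $(s+t)^\alpha\le s^\alpha+t^\alpha$ when $\alpha<1$, and the opposite inequality when $\alpha>1$. Thus merging two points does not increase $H_\alpha$, and the orders $1$ and $\pm\infty$ follow by taking limits. These properties pass to the integral.
\end{proof}

\begin{remark}
An invariant additive function that is Schur concave is monotone in our sense and is bounded on all two-point distributions. For $\alpha<0$ we have $H_\alpha(t,1-t)\to\infty$ as $t\to0$, so Fatou's lemma forces $\mu([-\infty,0))=0$. Theorem~\ref{thm:renyi} therefore contains the representation in \cite[Proposition~II.4]{RHT}.
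\end{remark}

\section{A characterization without convex linearity}

It remains to separate the order $\alpha=1$ from all the others. We use the two distributions of equal Shannon entropy in Meshalkin's example~\cite{Me}, namely $u_4$ and
\[
m:=\big(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18\big).
\]

\begin{definition}\label{def:test}
The \define{test pair} is
\[
\tfrac35m\oplus\tfrac25u_4\xrightarrow{\ f_0\ }\big(\tfrac35,\tfrac25\big)\st{g_0}\tfrac35u_2\oplus\tfrac25{\bullet},
\]
where $f_0:=\frac35\shriek_m\oplus\frac25\shriek_{u_4}$ and $g_0:=\frac35\bloom_{u_2}\oplus\frac25\id_\bullet$. It is a.e.\ coalescable because $f_0$ is deterministic.
\end{definition}

\begin{theorem}[Characterization of conditional information loss]\label{thm:main}
Let $F:\FinPS\to\B\R_{\ge0}$ have the following properties.
\begin{enumerate}
\itemsep0pt
\item\label{M1} $F$ is weakly semi-functorial.
\item\label{M2} $F(g_0\circ f_0)\le F(f_0)+F(g_0)$.
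\item\label{M3} $F$ is tame.
\item\label{M4} $F(\bloom_p)=0$ for all $p$.
\end{enumerate}
Then $F=cK$ for some $c\ge0$. Conversely, every such multiple has properties \ref{M1}--\ref{M4}.
\end{theorem}

Properties \ref{M1} and \ref{M2} follow from semi-functoriality, and property \ref{M3} follows from continuity, so this theorem contains Theorem~\ref{thm:FP}. For the proof, write $K_\alpha:=K_{H_\alpha}$ for the \define{R\'enyi information loss} of order $\alpha$.

\begin{lemma}\label{lem:test}
The defect $\Delta(\alpha):=D_{K_\alpha}(f_0,g_0)$ vanishes at $\alpha=1$ and is strictly positive at every other $\alpha\in[-\infty,\infty]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Since $H$ satisfies the chain rule, $\Delta(1)=0$. By \eqref{eq:defect},
\[
\Delta(\alpha)=H_\alpha\big(\tfrac35(m\otimes u_2)\oplus\tfrac25u_4\big)+H_\alpha\big(\tfrac35,\tfrac25\big)-H_\alpha\big(\tfrac35m\oplus\tfrac25u_4\big)-H_\alpha\big(\tfrac35u_2\oplus\tfrac25{\bullet}\big).
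\]
For real $\alpha\ne1$, put $a=(3/5)^\alpha$, $b=(2/5)^\alpha$, and $w=2^{1-\alpha}$. The sums of the $\alpha$th powers of the weights of $u_2$, $u_4$, and $m$ are $w$, $w^2$, and $v:=(w+w^3)/2$. Hence
\[
\Delta(\alpha)=\frac1{1-\alpha}\log\frac{(avw+bw^2)(a+b)}{(av+bw^2)(aw+b)}.
\]
In the last fraction, the numerator minus the denominator is
\[
ab(w-1)(v-w^2)=\tfrac12\,ab\,w(w-1)^3.
\]
This has the sign of $1-\alpha$, so $\Delta(\alpha)>0$. Finally, the largest and the smallest weights of the four distributions give
\[
\Delta(\infty)=\log\frac{\frac3{10}\cdot\frac25}{\frac3{20}\cdot\frac35}=\log\frac43,\qquad
\Delta(-\infty)=\log\frac{\frac3{40}\cdot\frac3{10}}{\frac3{80}\cdot\frac25}=\log\frac32.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By properties \ref{M1} and \ref{M3} and Proposition~\ref{prop:normal}, Theorem~\ref{thm:renyi} applies to $C=C_F$. Thus $C=\int H_\alpha\,d\mu(\alpha)$, and \eqref{eq:normal} gives
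\[
D_F(f_0,g_0)=\int\Delta(\alpha)\,d\mu(\alpha).
\]
By property \ref{M2} and Lemma~\ref{lem:test}, $\mu$ is concentrated at $1$. So $C=cH$ with $c\ge0$. Property \ref{M4} and \eqref{eq:normal} now give $F=cK$. The converse follows from the converse in Theorem~\ref{thm:FP}.
\end{proof}

The next two theorems describe what happens when property \ref{M2} or property \ref{M4} is omitted.

\begin{theorem}\label{thm:mixture}
A function $F:\FinPS\to\B\R_{\ge0}$ has properties \ref{M1}, \ref{M3}, and \ref{M4} of Theorem~\ref{thm:main} if and only if
\[
F=\int_{[-\infty,\infty]}K_\alpha\,d\mu(\alpha)
\]
for a finite positive Borel measure $\mu$. This measure is unique. Moreover, for such $F$ the following hold.
\begin{enumerate}[i)]
\itemsep0pt
\item $F$ is continuous if and only if $\mu([-\infty,0])=0$.
\item Property \ref{M2}, semi-functoriality, and convex linearity are each equivalent to $\mu$ being concentrated at $1$.
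\end{enumerate}
\end{theorem}

\begin{proof}
If $F$ has the three properties, then $F=K_{C_F}$ by \eqref{eq:normal}, and Theorem~\ref{thm:renyi} gives $\mu$. Conversely, let $C=\int H_\alpha\,d\mu(\alpha)$ and $F=K_C$. Then $F\ge0$ because $\vartheta(f)\succeq q$, and $F$ is weakly semi-functorial by Lemma~\ref{lem:KC}. Also $F(\bloom_p)=0$ and $F(\shriek_p)=C(p)$. Hence $F$ is tame and determines $\mu$.

For $\alpha>0$, the function $H_\alpha$ is continuous on the simplex of distributions on $n$ points and takes values in $[0,\log n]$. So $F$ is continuous if $\mu([-\infty,0])=0$, by dominated convergence. For $\alpha\le0$ and $0<t<1$, we have $H_\alpha(t,1-t)\ge H_0(t,1-t)=1$, and so $F(\shriek_{(t,1-t)})\ge\mu([-\infty,0])$. Since $F(\shriek_{(0,1)})=0$, this proves item i).

For item ii), a multiple of $K$ is convex linear. Convex linearity, applied to $\bigoplus_yq_y\shriek_{a^y}$, is the chain rule for $C$, which implies semi-functoriality by Lemma~\ref{lem:KC}. Semi-functoriality implies property \ref{M2}, and this concentrates $\mu$ at $1$ by Lemma~\ref{lem:test}.
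\end{proof}

\begin{theorem}\label{thm:nobloom}
Let $F:\FinPS\to\B\R_{\ge0}$ have properties \ref{M1}--\ref{M3} of Theorem~\ref{thm:main}. Then there is $c\ge0$ such that
\[
F(f)=cK(f)+F(\bloom_q)-F(\bloom_p)
\]
for all $(X,p)\st{f}(Y,q)$. Moreover, the following hold.
\begin{enumerate}[i)]
\itemsep0pt
\item If $F(\shriek_p)=0$ for all $p$, then $F(f)=cH(f|p)$.
\item The same conclusion holds if $F$ satisfies the entropic Bayes' rule $F(f)+F(\bloom_p)=F(\overline f)+F(\bloom_q)$ for all $f$ and all Bayesian inverses $\overline f$.
\item If $F(f\otimes f')=F(f)+F(f')$ for all $f$ and $f'$, then $F(f)=aK(f)+bH(f|p)$ for constants $a,b\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} gave $C=cH$ without using property \ref{M4}, so the first claim is \eqref{eq:normal}. If $A=0$, then $B=cH$, and \eqref{eq:normal} gives item i). As observed in~\cite{FP}, the entropic Bayes' rule for $f=\shriek_p$ reads $A(p)+B(p)=B(p)+B(\bullet)$. It therefore forces $A=0$, which proves item ii).

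For item iii), the functions $A$ and $B$ are monotone, and hence invariant. By \eqref{eq:normal}, $F(\shriek_p\otimes\shriek_q)=A(p\otimes q)$ and $F(\bloom_p\otimes\bloom_q)=B(p\otimes q)$, so both are additive. Since $0\le A,B\le cH$, Theorem~\ref{thm:renyi} applies to each. By uniqueness, their measures sum to a measure concentrated at $1$. Hence $A=aH$ and $B=bH$ with $a,b\ge0$, and \eqref{eq:normal} finishes the proof.
\end{proof}

Items i) and ii) strengthen Theorems~8.3 and~9.3 of~\cite{FP}, respectively.

\begin{remark}
None of the four properties in Theorem~\ref{thm:main} can simply be deleted. The function $K_2$ fails only property \ref{M2}, and conditional entropy fails only property \ref{M4}. The function $\sqrt K$ has properties \ref{M2}--\ref{M4} and is not a multiple of $K$.

For tameness we use the example of Dar\'oczy and Maksa~\cite{DM}. Let $\partial$ be a non-zero derivation of the field $\R$, and set $C(p):=\sum_{p_x>0}(\partial p_x)^2/p_x$. The Leibniz rule and $\partial1=0$ give the chain rule for $C$. Thus $K_C(f)=\sum_yq_yC(\overline f_y)$ is non-negative and semi-functorial, and it vanishes on every $\bloom_p$. It is non-zero but vanishes on $\shriek_{u_2}$, so it is not a multiple of $K$.
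\end{remark}

\section{A characterization by data processing}

We end with a characterization that mentions neither convex sums nor any regularity condition.

\begin{theorem}\label{thm:two}
Let $F:\FinPS\to\B\R$ have the following properties.
\begin{enumerate}
\itemsep0pt
\item $F$ is semi-functorial.
\item $F(g\circ f)\ge F(f)$ for every composable pair $(f,g)$.
\end{enumerate}
Then $F=cK$ for some $c\ge0$. Conversely, every such multiple has both properties.
\end{theorem}

\begin{proof}
Semi-functoriality gives $F(\id)=0$ for every identity morphism. Hence $F(g)=F(g\circ\id)\ge0$ for all $g$. Also $F(\bloom_p)\le F(\shriek_p\circ\bloom_p)=F(\id_\bullet)=0$, so $B=0$ and $F=K_C$. By Theorem~\ref{thm:auto}, $C$ satisfies the chain rule.

For $t\in(0,1)$, let $u_2\st{f}u_2$ exchange the two points with probability $t$. Then $\vartheta(f)\cong u_2\otimes(t,1-t)$, so
\[
C(t,1-t)=F(f)\le F(\shriek_{u_2}\circ f)=F(\shriek_{u_2}).
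\]
Thus $F$ is tame, and Theorem~\ref{thm:main} applies. Conversely, $K$ is semi-functorial, and property 2 for $K$ is the classical inequality $H(\mathcal X|\mathcal Z)\ge H(\mathcal X|\mathcal Y)$ for a Markov chain $\mathcal X\to\mathcal Y\to\mathcal Z$.
\end{proof}

\begin{remark}
With $g=\shriek_q$, property 2 says that $C_F$ is subadditive. Once Theorem~\ref{thm:auto} is known, Theorem~\ref{thm:two} can therefore also be deduced from the characterization of the Shannon and Hartley entropies by Acz\'el, Forte, and Ng~\cite{AFN}.
\end{remark}

\appendix
\section{Semi-functors with values in an abelian group}\label{app:groups}

Here we assume semi-functoriality and nothing else. Regard $\R\otimes_\Z\R$ as a real vector space through its first factor, and define the \define{formal entropy}
\[
\widehat H(p):=-\sum_{x:\,p_x>0}p_x\otimes\log p_x\in\R\otimes_\Z\R.
\]
Expressions of this kind occur in the work of Cathelineau~\cite{Ca}. The usual computation for $H$ shows that $\widehat H$ satisfies the chain rule.

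\begin{theorem}\label{thm:groups}
Let $G$ be an abelian group. A function $F:\FinPS\to\B G$ is semi-functorial if and only if there are a group homomorphism $\Lambda:\R\otimes_\Z\R\to G$ and a $G$-valued function $B$ on objects such that
\[
F(f)=\Lambda\big(K_{\widehat H}(f)\big)+B(q)-B(p)\qquad\text{for all }(X,p)\st{f}(Y,q).
\]
\end{theorem}

We use the following result on the cocycle equation, due to Jessen, Karpf, and Thorup~\cite{JKT} and to Ng~\cite{Ng} (see also \cite[Theorem~1.6]{Gs}). If $\Gamma:(0,\infty)^2\to\R$ is symmetric, is homogeneous of degree one, and satisfies
\[
\Gamma(s,t)+\Gamma(s+t,v)=\Gamma(t,v)+\Gamma(s,t+v),
\]
then $\Gamma(s,t)=\varphi(s)+\varphi(t)-\varphi(s+t)$ for some $\varphi:(0,\infty)\to\R$ with $\varphi(st)=s\varphi(t)+t\varphi(s)$. The next lemma is a standard consequence.

\begin{lemma}\label{lem:formal}
If a real-valued invariant function $C$ satisfies the chain rule, then $C$ is the composite of $\widehat H$ with an $\R$-linear functional.
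\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:formal}]
The function $\Gamma(s,t):=(s+t)\,C\big(\frac s{s+t},\frac t{s+t}\big)$ is symmetric and homogeneous. Both sides of the cocycle equation equal $s+t+v$ times the value of $C$ on the normalization of $(s,t,v)$. Let $\varphi$ be as above. Then $\varphi(t)=-t\chi(\log t)$ for a group homomorphism $\chi:\R\to\R$. If $p$ has positive weights $p_1,\dots,p_n$, the chain rule gives
\[
C(p)=\sum_{k=2}^n\Gamma(p_1+\dots+p_{k-1},p_k)=-\sum_{k=1}^np_k\,\chi(\log p_k).
\]
The required functional is $s\otimes t\mapsto s\chi(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Every function of the stated form is semi-functorial by Lemma~\ref{lem:KC}. Conversely, let $F$ be semi-functorial. By item ii) of Lemma~\ref{lem:psi}, each $\Psi_a$ extends uniquely to a homomorphism $\R\to G$, through $\Psi_a(n+t):=n\Psi_a(1)+\Psi_a(t)$ for $n\in\Z$ and $0\le t<1$. The group $W:=\mathrm{Hom}_\Z(\R,G)$ is a real vector space under $(\lambda\psi)(t):=\psi(\lambda t)$. Item i) of Lemma~\ref{lem:psi} says that the invariant $W$-valued function $a\mapsto\Psi_a$ satisfies the chain rule.

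Compose this function with an arbitrary linear functional on $W$ and apply Lemma~\ref{lem:formal}. Since linear functionals separate the points of $W$, every real linear relation among the $\widehat H(a)$ also holds among the $\Psi_a$. So there is an $\R$-linear map $T:\R\otimes_\Z\R\to W$ with $T(\widehat H(a))=\Psi_a$ for all $a$. Set $\Lambda(v):=(Tv)(1)$. Then $C_F=\Lambda\circ\widehat H$, and \eqref{eq:normal} is the desired formula.
\end{proof}

\begin{corollary}
If $F:\FinPS\to\B\R$ is semi-functorial and measurable, then there is $c\in\R$ such that $F(f)=cK(f)+F(\bloom_q)-F(\bloom_p)$ for all $(X,p)\st{f}(Y,q)$. In particular, $F-cK$ is a functor.
\end{corollary}

\begin{proof}
Each $\Psi_a$ is a measurable solution of Cauchy's equation, so $\Psi_a(t)=tC(a)$ and $C$ satisfies the chain rule. By Lee's theorem~\cite{Lee}, an invariant real function that satisfies the chain rule and is Lebesgue measurable on two-point distributions is a multiple of $H$. Now apply \eqref{eq:normal}.
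\end{proof}

\end{document}
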